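# Sharp Minimax Rates for Transfer Learning with Ambiguous Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies classification with a source distribution that may point to the wrong label, in the ambiguity model of Fan, Gao and Klusowski. We sharpen their general theorem on the Transfer Around Boundary classifier and use it to characterize the non-parametric minimax risk. For a smooth source and an arbitrary ambiguity level, our upper and lower bounds differ only in the values of their constants. The rate contains an unavoidable logarithm of the gain from transfer, and a very smooth source produces a new exponent in the target sample size. For a rough source, ambiguity is amplified polynomially, and we find the rate up to logarithms unless the ambiguity is very small. We also give a data-driven threshold that is optimal when the target-only rate is slower than $n_Q^{-1/2}$, and show that adaptation must cost a logarithm when that rate is faster.

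## 1 Introduction

Labels from a population of interest are often scarce, while labels from a related population are plentiful. Transfer learning uses the second sample to improve predictions for the first population. Its main hazard is that the two populations may call for different decisions, in regions that are not known in advance.

We examine this problem for binary classification. We observe $n_Q$ labeled points from a target distribution $Q$ and $n_P$ from a source distribution $P$, with regression functions $\eta^Q$ and $\eta^P$. A classifier is judged by its excess risk $\mathcal E_Q$ under the target. We ask how small this risk can be when the source is right at most points but not at all of them.

### 1.1 Related Literature

One line of work bounds the target risk through a divergence between $P$ and $Q$ (Ben-David et al., 2010). Minimax rates are known under more structure, such as covariate shift (Kpotufe and Martinet, 2021) or posterior drift with a common Bayes classifier (Cai and Wei, 2021). Reeve, Cannings and Samworth (2021) allow different Bayes classifiers linked by transfer functions. Recent results cover tilted linear boundaries (Chen and Feng, 2026) and regression assisted by a black box (Zhou, 2026).

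The closest work is Fan, Gao and Klusowski (2025), cited below as FGK with the numbering of its arXiv version. They introduce an *ambiguity level* $\varepsilon(\cdot)$, which limits the region where the source signal is wrong or weaker than $|\eta^Q-1/2|^\gamma$. Their *Transfer Around Boundary* (TAB) classifier follows the source unless a target estimate is at least $\tau$ away from $1/2$.

Let $\alpha$ be the margin exponent, and let $\beta$ and $\beta_P$ be the Hölder exponents of $\eta^Q$ and $\eta^P$. Put $\delta_Q=n_Q^{-\beta/(2\beta+d)}$ and $n=n_Q\vee n_P$. For $\beta_P=\gamma\beta$, FGK state the following bounds on the minimax risk $\mathcal R$:
$$
\Big\{n_P^{-\frac{\beta(1+\alpha)}{2\gamma\beta+d}}+\varepsilon(c\delta_Q)\Big\}\wedge\delta_Q^{1+\alpha}\lesssim\mathcal R\lesssim\Big\{n_P^{-\frac{\beta(1+\alpha)}{2\gamma\beta+d}}+\varepsilon(C\delta_Q\log n)\Big\}\wedge(\delta_Q\log n)^{1+\alpha}.\tag{1}
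$$
For $\beta_P\ne\gamma\beta$, their bounds can differ by a power of the sample size (their Appendix A.3). For $\beta_P>\gamma\beta$ the gap persists even without ambiguity, and Liu, Li and Shang (2020) leave a similar gap under a stronger margin condition. FGK also ask whether $\tau$ can be chosen from the data without loss.

### 1.2 Main Contribution

We first prove a bound for TAB that holds for every threshold and implies Theorem 1 of FGK. It permits a threshold governed by the logarithm of the *gain from transfer*, and an estimator whose bias is as large as that threshold. Together with new classifiers and lower bounds, it leads to three results.

**Smooth source ($\beta_P\ge\gamma\beta$).** Theorems 2 and 3 bound $\mathcal R$ on both sides by the same expression, for every $\varepsilon$. If $\varepsilon$ grows at most polynomially and $\varepsilon(z)\gg z^{1+d/\beta}$, the rate is
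$$
\mathcal R\asymp z_*^{1+\alpha}+\varepsilon\bigg(\delta_Q\Big\{1\vee\log\frac{\delta_Q^{1+\alpha}}{\varepsilon(\delta_Q)}\Big\}^{\frac{\beta}{2\beta+d}}\bigg)\wedge\delta_Q^{1+\alpha},
$$
where
$$
z_*=n_P^{-\frac{\beta_P}{\gamma(2\beta_P+d)}}\wedge n_Q^{-\frac{1}{2+2\alpha+\gamma d/\beta_P}}\wedge\delta_Q .
$$
Thus neither side of (1) is sharp. The middle term of $z_*$ is new and closes the gap in FGK for $\beta_P>\gamma\beta$. When $\varepsilon(z)\ll z^{1+d/\beta}$, the cost of ambiguity becomes exponentially small, which corrects the lower bound in (1).

**Rough source ($\beta_P<\gamma\beta$).** Up to logarithms, $\varepsilon(z)$ is replaced by $\varepsilon(z)\{1\vee n_P^{-\beta_P/(2\beta_P+d)}z^{-\gamma}\}$. The rate can then be a product of powers of the two sample sizes.

**Unknown ambiguity.** For a smooth source, one classifier attains the rate for all $\varepsilon$ if $2\alpha\beta<d$. This is impossible if $2\alpha\beta>d$ and transfer can give a polynomial gain.

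The model and the TAB rule are due to FGK. We also borrow the following ideas:

- Peeling and disconnected supports come from Audibert and Tsybakov (2007).
- The logarithm arises as it does in sparse support recovery (Butucea et al., 2018).
- The rough-source lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019).
- Our selection rule keeps a default unless the target data reject it, as in Hanneke and Kpotufe (2019).
- The impossibility proof combines a sparse-mixture calculation (Baraud, 2002) with a constrained-risk argument (Brown and Low, 1996).

### 1.3 Notation and Organization

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and the fixed model parameters. They never depend on $\varepsilon$ or on $n_Q,n_P\ge3$. We write $B(x,r)$ for the closed Euclidean ball and $\lambda$ for Lebesgue measure, and we set $\sup\emptyset=0$. The minimum $\wedge$ is evaluated after products and before sums.

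Section 2 describes the model, Section 3 gives the general bound, and Section 4 gives the minimax results. All proofs are in the appendices.

## 2 Model

### 2.1 Problem Formulation

Let $\mathcal D_Q=\{(X_i,Y_i)\}$ and $\mathcal D_P=\{(X_i^P,Y_i^P)\}$ be independent i.i.d. samples from $Q$ and $P$ on $\mathbb R^d\times\{0,1\}$. The marginals $Q_X$ and $P_X$ have supports $\Omega$ and $\Omega_P$. Write
$$
g=\eta^Q-\tfrac12,\qquad h=\eta^P-\tfrac12,
$$
with $h=0$ outside $\Omega_P$. The Bayes classifier is $f_Q^*=\mathbf 1\{g\ge0\}$, and
$$
\mathcal E_Q(f)=2\int|g|\,\mathbf 1\{f\ne f_Q^*\}\,dQ_X .
$$

**Assumption 1 (Margin).** For some $\alpha\ge0$ and $C_\alpha>0$, we have $Q_X(0<|g|\le t)\le C_\alpha t^\alpha$ for all $t>0$.

### 2.2 Source Data Ambiguity

Fix $\gamma,C_\gamma>0$. The source is wrong or weak on the set
$$
\mathcal B=\{x\in\Omega:\ g(x)\ne0,\ \operatorname{sgn}(g(x))\,h(x)\le C_\gamma|g(x)|^\gamma\}.
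$$

**Assumption 2 (Ambiguity level, FGK).** For a nondecreasing function $\varepsilon:(0,\infty)\to[0,\infty)$,
$$
\int_{\mathcal B}|g|\,\mathbf 1\{|g|\le z\}\,dQ_X\le\varepsilon(z)\qquad\text{for all }z>0 .
$$

The function $\varepsilon$ may depend on the sample sizes. Define the signal transfer risk and the risk near the boundary by
$$
\xi(f)=\int_{\Omega\setminus\mathcal B}|g|\,\mathbf 1\{f\ne f_Q^*\}\,dQ_X,\qquad
\mathcal L_t(f)=\int|g|\,\mathbf 1\{f\ne f_Q^*,\,|g|\le t\}\,dQ_X .
$$
The two assumptions give
$$
\mathcal L_t(f)\le\{\xi(f)+\varepsilon(t)\}\wedge C_\alpha t^{1+\alpha}.\tag{2}
$$

## 3 General Convergence Results

Given an estimate $\hat g$ of $g$, a base classifier $\hat f$ and a threshold $\tau>0$, the TAB classifier is
$$
\hat f_{\rm TAB}(x)=\begin{cases}\mathbf 1\{\hat g(x)\ge0\},&|\hat g(x)|\ge\tau,\\ \hat f(x),&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Let Assumption 1 hold, and let $\tau,\delta>0$. Suppose that an event $F$ of probability at least $1-\delta_f$ satisfies*
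$$
\mathbb P\big(F\cap\{|\hat g(x)-g(x)|\ge t\}\big)\le C_1e^{-t^2/\delta^2}\qquad\text{for all }x\in\Omega,\ t\ge\tau .
$$
*Then, for any data-dependent $\hat f$ and a constant $C=C(C_1,\alpha,C_\alpha)$,*
$$
\mathbb E\,\mathcal E_Q(\hat f_{\rm TAB})\le2\,\mathbb E\,\mathcal L_{2\tau}(\hat f)+C\delta^{1+\alpha}e^{-\tau^2/(2\delta^2)}+\delta_f .
$$

FGK assume concentration for all $t>0$ and require $\tau\gtrsim\delta\log(n_Q\vee n_P)$. Under their conditions the middle term is negligible, and (2) recovers their theorem.

Theorem 1 gives more freedom in two ways. First, reducing the middle term to $\delta^{1+\alpha}e^{-L}$ requires only $\tau=\delta\sqrt{2L}$. In particular, $L=1$ guarantees the target-only rate with no logarithm. Second, $\hat g$ may have bias of order $\tau$, so we can oversmooth to reduce $\delta$. The sharp rates below use both.

## 4 Applications in Non-parametric Classification

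### 4.1 Non-parametric Classification Setting

**Condition 1 (Smoothness).** For some $\beta\in(0,1]$ and $\beta_P\in[0,1]$, we have $|g(x)-g(y)|\le C_\beta\|x-y\|^\beta$ on $\Omega$ and $|h(x)-h(y)|\le C_{\beta_P}\|x-y\|^{\beta_P}$ on $\Omega\cup\Omega_P$.

**Condition 2 (Strong density).** The set $\Omega$ is compact, and $Q_X$ has a density with values in $[\mu^-,\mu^+]$ on $\Omega$, where $\mu^->0$. Moreover, $\lambda(B(x,r)\cap\Omega)\ge c_\mu\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\mu$. The same holds for $P_X$ and $\Omega_P$.

We call the source *smooth* if $\beta_P\ge\gamma\beta$ and *rough* otherwise. Let $\Pi(\varepsilon)$ be the set of pairs $(Q,P)$ satisfying both assumptions and both conditions. For a rough source we also require $\Omega_P\subset\Omega$, because Assumption 2 says nothing about $h$ outside $\Omega$. Define
$$
\mathcal R(\varepsilon)=\inf_{\hat f}\sup_{\Pi(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f).
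$$

Lower bounds need a nondegenerate class. For them we assume that $\mu^-\le1\le\mu^+$, that $r_\mu\le1$, and that $c_\mu$ is at most a constant depending on $d$. We also assume either $\alpha\beta<d$, or $\alpha\beta=d$ with $C_\alpha$ large enough in terms of $(d,\beta,C_\beta)$.

Put $\kappa=2+d/\beta$ and $\bar\beta=\beta\vee(\beta_P/\gamma)$, and define
$$
\delta_Q=n_Q^{-1/\kappa},\qquad z_P=n_P^{-\frac1{2\gamma+d/\bar\beta}},\qquad z_Q=n_Q^{-\frac1{2+2\alpha+d/\bar\beta}},\qquad z_*=z_P\wedge z_Q\wedge\delta_Q .
$$
The source bandwidth is $b=n_P^{-1/(2\beta_P+d)}$, and the corresponding accuracy is $\delta_P=b^{\beta_P}$. The logarithmic gain of a risk $\psi$ over the target-only rate is
$$
\ell(\psi)=1\vee\log(\delta_Q^{1+\alpha}/\psi).
$$

For $a>0$, we measure the cost of ambiguity by
$$
\Psi(\varepsilon;a)=\sup\Big\{\varepsilon(z)\wedge z^{1+\alpha}e^{-n_Qz^\kappa/a}:\ 0<z\le a\wedge1,\ \ a\,\varepsilon(z)\ge z^{1+d/\beta}\Big\}.\tag{3}
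$$
Let $\bar\Psi(\varepsilon;a)$ be the same supremum without the last constraint. Both are defined for any nonnegative function $\varepsilon$ and are nondecreasing in $a$.

To interpret (3), consider points with $|g|\approx z$. The sign of $g$ is constant on neighborhoods of diameter about $z^{1/\beta}$. Each neighborhood carries excess risk $z^{1+d/\beta}$ and target information $n_Qz^\kappa$. Trusting the source costs $\varepsilon(z)$. A test sensitive enough to catch its mistakes has false alarms that cost about $z^{1+\alpha}e^{-n_Qz^\kappa}$. The last constraint in (3) asks that the ambiguity be enough to corrupt one whole neighborhood.

### 4.2 Local Averaging TAB Classifier

The *local average* with radius $r$ at $x$ is the mean of the centered labels $Y_i-1/2$ over the sample points in $B(x,r)$. It is zero if there are no such points.

Split $\mathcal D_Q$ into three nearly equal parts. For an integer $1\le L\le L_*:=\lceil\ell(z_*^{1+\alpha})\rceil$, put
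$$
\tau_L=C_2(L/n_Q)^{1/\kappa},
$$
where $C_2\ge1$ is a sufficiently large constant. Let $\hat g$ be the local average of the first part with radius $1\wedge\{\tau_L/(2C_\beta)\}^{1/\beta}$. We write $\hat f_L$ for the TAB classifier with threshold $\tau_L$ and the following base classifier $\hat f$.

**(a) Smooth source, $z_P\le z_Q$.** Let $\hat f=\mathbf 1\{\hat h\ge0\}$, where $\hat h$ is the local average of $\mathcal D_P$ with radius $b$.

**(b) Smooth source, $z_Q<z_P$.** Partition $\mathbb R^d$ into cubes of side $z_Q^{1/\bar\beta}$. On each cube, take a majority vote among the points of the second target part that satisfy $|\hat g(X_i)|<\tau_L$.

**(c) Rough source.** Let $\tilde h$ be the local average of half of $\mathcal D_P$ with radius $b$. Put $\Lambda=\log n_P$ if $\beta_P>0$ and $\Lambda=1$ if $\beta_P=0$. Let $\omega=C_3\delta_P\Lambda^{1/2}$, with $C_3>1$ sufficiently large. On the other half, form
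$$
Z_i=Y_i^P-\tfrac12-\tilde h(X_i^P)+[\tilde h(X_i^P)]_{2\omega},
$$
where $[\cdot]_{2\omega}$ clips to $[-2\omega,2\omega]$. Let $\hat f(x)=1$ exactly when the sum of the $Z_i$ with $X_i^P\in B(x,z_P^{1/\beta})$ is nonnegative.

Rule (b) uses no source data. It exploits the constraint that a very smooth source places on the Bayes classifier. Rule (c) limits the influence of strongly misleading regions and leaves weak signals unbiased.

### 4.3 Optimal Rate of Excess Risk

For a rough source, define the amplified ambiguity levels
$$
\varepsilon_+(z)=\varepsilon(z)\Big(1\vee\frac{\delta_P\Lambda^{1/2}}{z^\gamma}\Big),\qquad
\varepsilon_-(z)=\varepsilon(z)\Big(1\vee\frac{\delta_P}{\Lambda^2z^\gamma}\Big).
$$

**Theorem 2 (Upper bound).** *There is a constant $C$ such that the following hold for every $\varepsilon$.*

1. *Smooth source. With $\psi=z_*^{1+\alpha}+\Psi(\varepsilon;C)$ and $L=\lceil\ell(\psi)\rceil$,*
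$$
\sup_{\Pi(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f_L)\lesssim z_*^{1+\alpha}+\Psi(\varepsilon;C).
$$
2. *Rough source. With $\psi=z_*^{1+\alpha}+\bar\Psi(\varepsilon_+;C)$ and $L=\lceil\ell(\psi)\rceil$,*
$$
\sup_{\Pi(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f_L)\lesssim z_*^{1+\alpha}+\bar\Psi(\varepsilon_+;C)\log n_P .
$$
*If $\varepsilon_+(z)/z^\zeta$ is nondecreasing for some $\zeta>0$, the factor $\log n_P$ can be replaced by a constant depending on $\zeta$.*

The lower bounds have the same form, and they hold even when $Q_X=P_X$.

**Theorem 3 (Lower bound).** *There is a constant $c>0$ such that the following hold for every $\varepsilon$.*

1. *Smooth source:* $\ \mathcal R(\varepsilon)\gtrsim z_*^{1+\alpha}+\Psi(\varepsilon;c)$.
2. *Rough source:* $\ \mathcal R(\varepsilon)\gtrsim z_*^{1+\alpha}+\Psi(\varepsilon_-;c)$.

In particular, $\mathcal R(0)\asymp z_*^{1+\alpha}$ for all $\beta_P$. The terms $z_P$ and $\delta_Q$ appear in Cai and Wei (2021), Liu, Li and Shang (2020) and FGK. The new term $z_Q$ improves on $\delta_Q$ exactly when $2\alpha+\gamma d/\beta_P<d/\beta$.

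For regular ambiguity levels, the constant inside $\Psi$ does not affect the order.

**Corollary 1.** *Suppose that $\varepsilon>0$ and that $\varepsilon(tz)\le C_\varepsilon t^\theta\varepsilon(z)$ for all $t\ge1$ and $z>0$, with $C_\varepsilon$ and $\theta$ fixed. Put $\tau_*=\delta_Q\,\ell(\varepsilon(\delta_Q))^{1/\kappa}$, and suppose that $\varepsilon(\tau_*)/\tau_*^{1+d/\beta}\to\infty$ as $n_Q\to\infty$. Then, for each fixed $a$ and all large $n_Q$,*
$$
\Psi(\varepsilon;a)\asymp\bar\Psi(\varepsilon;a)\asymp\varepsilon(\tau_*)\wedge\delta_Q^{1+\alpha},
$$
*with constants that may also depend on $(a,C_\varepsilon,\theta)$. For a smooth source, therefore,*
$$
\mathcal R(\varepsilon)\asymp z_*^{1+\alpha}+\varepsilon(\tau_*)\wedge\delta_Q^{1+\alpha}.
$$

In the following examples, $\alpha\beta<d$, the exponents are fixed, and $n_Q\to\infty$.

**Example 1 (Polynomial ambiguity).** Let the source be smooth and let $\varepsilon(z)=z^\theta$. Then
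$$
\begin{aligned}
\mathcal R&\asymp\delta_Q^{1+\alpha}&&\text{if }0<\theta\le1+\alpha,\\
\mathcal R&\asymp z_*^{1+\alpha}+\Big(\frac{\log n_Q}{n_Q}\Big)^{\frac{\theta\beta}{2\beta+d}}&&\text{if }1+\alpha<\theta<1+d/\beta,\\
z_*^{1+\alpha}\lesssim\mathcal R&\lesssim z_*^{1+\alpha}+e^{-cn_Q}&&\text{if }\theta>1+d/\beta .
\end{aligned}
$$
The last line holds because every $z$ admitted in (3) is then bounded away from zero. In the middle range, the two sides of (1) have logarithmic powers $0$ and $\theta$. The correct power is $\theta\beta/(2\beta+d)$.

**Remark 1.** When $n_P$ is a large power of $n_Q$, the last line contradicts the lower bound in (1), which is Theorem 5(2) of FGK. If $\varepsilon(z)\ll z^{1+d/\beta}$, their construction puts mass on a ball much smaller than the empty region around it. This violates Condition 2. For $\theta<1+d/\beta$, the lower bound in (1) is valid and follows from ours.

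**Example 2 (An ambiguous fraction).** Let the source be smooth and let $\varepsilon(z)=\Delta z^{1+\alpha}$. Assume $n_Q^{-\zeta}\le\Delta\le1$ for some $\zeta<(d-\alpha\beta)/(2\beta+d)$. Then
$$
\mathcal R\asymp z_*^{1+\alpha}+\Delta\Big(\frac{\log(e/\Delta)}{n_Q}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}} .
$$
A large source sample therefore helps however slowly $\Delta$ tends to zero. The upper bound in (1) shows a gain only when $\Delta\ll(\log n)^{-1-\alpha}$.

**Example 3 (Rough source).** Let $\varepsilon(z)=z^\theta$ with $\gamma<\theta<1+d/\beta$. Apply Corollary 1 to $\varepsilon_\pm$. Up to logarithmic factors, $\mathcal R$ has order
$$
z_*^{1+\alpha}+\Big\{n_Q^{-\frac{\theta\beta}{2\beta+d}}+n_P^{-\frac{\beta_P}{2\beta_P+d}}\,n_Q^{-\frac{(\theta-\gamma)\beta}{2\beta+d}}\Big\}\wedge\delta_Q^{1+\alpha}.
$$
For $\beta_P=0$ no logarithm is lost, and the rate is that of Example 1 with $\theta-\gamma$ in place of $\theta$.

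### 4.4 Data-driven Choice of the Threshold

The choice of $L$ in Theorem 2 uses $\varepsilon$. To remove this dependence, compute the error rates of $\hat f_1,\dots,\hat f_{L_*}$ on the third target part. Put $t_Q=C_4(\log n_Q/n_Q)^{1/2}$. Let $\hat f_{\rm ad}$ be the candidate with the smallest error rate if it beats $\hat f_{L_*}$ by more than $2t_Q$. Otherwise let $\hat f_{\rm ad}=\hat f_{L_*}$.

**Theorem 4 (Adaptation).**

1. *Let the source be smooth, let $2\alpha\beta<d$, and let $n_P\le n_Q^{D_0}$ for a fixed $D_0$. If $C_4$ is large enough, then for every $\varepsilon$,*
$$
\sup_{\Pi(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f_{\rm ad})\lesssim z_*^{1+\alpha}+\Psi(\varepsilon;C).
$$
2. *Let $2\alpha\beta>d$ and fix $\zeta>0$. For large $n_Q$, every classifier with $\sup_{\Pi(0)}\mathbb E\,\mathcal E_Q(\hat f)\le\delta_Q^{1+\alpha}n_Q^{-\zeta}$ satisfies*
$$
\sup_{\Pi(1)}\mathbb E\,\mathcal E_Q(\hat f)\gtrsim\Big(\frac{\log n_Q}{n_Q}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}} .
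$$

*The constants may depend on $D_0$ and $\zeta$.*

Here $\Pi(1)$ imposes no restriction on ambiguity, and $\mathcal R(1)\lesssim\delta_Q^{1+\alpha}$. So when $2\alpha\beta>d$, a polynomial gain on reliable sources forces logarithmic negative transfer on some unreliable source.

## 5 Conclusion

We have characterized the minimax cost of an ambiguous smooth source. It is attained by tuning both the threshold and the bandwidth to the gain from transfer. We have also shown how roughness amplifies ambiguity, and when the ambiguity level can be left unknown.

Several questions remain open. For $0<\beta_P<\gamma\beta$ our bounds differ by logarithms. For rough sources they can also differ polynomially when $\varepsilon_-(z)\ll z^{1+d/\beta}$. At the critical order $\varepsilon(z)\asymp z^{1+d/\beta}$, the smooth-source rate depends on the leading constant, and we do not locate the transition. Theorem 4 omits the case $2\alpha\beta=d$ and treats the other model parameters as known. Finally, our lower bounds use the fact that Assumption 1 allows $g=0$ on a large set. The rates may change under a margin condition that also counts this set.

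## Appendix A: Proof of the General Convergence Theorem

Split $\Omega$ into $\{|g|\le t\}$ and the sets $\{2^{j-1}t<|g|\le2^jt\}$ for $j\ge1$. For $p,t>0$, Assumption 1 gives
$$
\int|g|e^{-(|g|/t)^p}dQ_X\le C_\alpha t^{1+\alpha}\Big(1+\sum_{j\ge1}2^{j(1+\alpha)}e^{-2^{(j-1)p}}\Big)\le C(p)\,t^{1+\alpha}.\tag{4}
$$

Suppose that TAB errs at a point with $g\ne0$. If $|\hat g|\ge\tau$, then $\hat g$ has the wrong sign, so $|\hat g-g|\ge\tau+|g|$. If $|\hat g|<\tau$, then $\hat f$ errs. In that case either $|g|\le2\tau$ or $|\hat g-g|>|g|/2>\tau$. Hence
$$
\mathbf 1\{\hat f_{\rm TAB}\ne f_Q^*\}\le\mathbf 1\{\hat f\ne f_Q^*,\,|g|\le2\tau\}+\mathbf 1\{|\hat g-g|\ge\tau\vee(|g|/2)\}.
$$
The intersection of the last event with $F$ has probability at most $C_1\exp\{-\tau^2/(2\delta^2)-g^2/(8\delta^2)\}$. Multiply by $2|g|\le1$, integrate, and apply (4). ∎

## Appendix B: Proofs of the Upper Bounds

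Condition 2 gives $Q_X(B(x,r))\asymp r^d$ for $x\in\Omega$ and $0<r\le1$. The same holds for $P_X$ on $\Omega_P$.

### B.1 Preliminary Lemmas

**Lemma 1.** *Let $\hat g$ be the local average of $n'$ target observations with radius $r\le1$. For $x\in\Omega$ and $t\ge2C_\beta r^\beta$,*
$$
\mathbb P(|\hat g(x)-g(x)|\ge t)\le2\exp(-cn'r^dt^2).
$$
*The analogous bound holds for the source on $\Omega_P$.*

*Proof.* We may assume $t\le1$. Given that $N$ points fall in $B(x,r)$, their centered labels are i.i.d. with mean within $t/2$ of $g(x)$. Hoeffding's inequality gives the bound $2e^{-Nt^2/2}$, which also holds for $N=0$. The count $N$ is binomial with success probability $p\gtrsim r^d$, so
$$
\mathbb Ee^{-Nt^2/2}\le\exp\{-n'p(1-e^{-t^2/2})\}\le e^{-n'pt^2/4}.\qquad∎
$$

If $\tau_L\le1$, Lemma 1 lets us apply Theorem 1 with $\delta_f=0$ and $\delta^{-2}=cn_Q\tau_L^{d/\beta}$. Since $\tau_L\ge\delta_Q$, we have $\delta\lesssim\delta_Q$. We fix $C_2$ so that $\tau_L^2/(2\delta^2)\ge L$. For any base classifier $f$, the TAB rule with threshold $\tau_L$ then has expected excess risk at most
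$$
2\,\mathbb E\,\mathcal L_{2\tau_L}(f)+C\delta_Q^{1+\alpha}e^{-L}.\tag{5}
$$
If $\tau_L>1$, the TAB rule equals $f$, and (5) is immediate.

By (2) and (5), $\hat f_1$ always has risk $\lesssim\delta_Q^{1+\alpha}$. This proves Theorem 2 when $z_*=\delta_Q$, because then $L_*=1$.

**Lemma 2.** *Let $D\ge1$ and $a\ge2D(4C_2)^\kappa$. Let $\psi>0$, $L\le D\ell(\psi)$ and $z\le4\tau_L$. For $y\ge0$, put $y'=y\wedge z^{1+\alpha}e^{-n_Qz^\kappa/a}$. If $y'\le\psi$, then $y\wedge z^{1+\alpha}\le3y'$.*

*Proof.* The hypotheses give $n_Qz^\kappa/a\le\ell(\psi)/2$. If $z\le\delta_Q$ or $\ell(\psi)=1$, the exponential factor is at least $e^{-1}$, and the claim follows. Otherwise
$$
z^{1+\alpha}e^{-n_Qz^\kappa/a}>\delta_Q^{1+\alpha}e^{-\ell(\psi)}=\psi,
$$
which forces $y'=y$. ∎

**Lemma 3.** *Let the source be smooth, and define $\mathcal B'\subset\mathcal B$ by replacing $C_\gamma$ with $2^{-\gamma-1}C_\gamma$. There is $c_1>0$ such that, for all $t>0$,*
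$$
\int_{\mathcal B'}|g|\mathbf 1\{|g|\le t\}\,dQ_X\lesssim\varepsilon^\circ(2t),
$$
*where $\varepsilon^\circ(t)=\sup\{\varepsilon(z)\wedge z^{1+\alpha}:0<z\le t\wedge1,\ \varepsilon(z)\ge c_1z^{1+d/\beta}\}$.*

*Proof.* Take $x\in\mathcal B'$, and put $s=|g(x)|$ and $r=cs^{1/\beta}$ with $c$ small. For $y\in B(x,r)\cap\Omega$, we have $g(y)/g(x)\in[1/2,3/2]$. Since $\beta_P\ge\gamma\beta>0$, we also have $|h(y)-h(x)|\le2^{-\gamma-1}C_\gamma s^\gamma$. Therefore
$$
\operatorname{sgn}(g(y))h(y)\le C_\gamma(s/2)^\gamma\le C_\gamma|g(y)|^\gamma .
$$
Thus $B(x,r)\cap\Omega\subset\mathcal B$, and
$$
\varepsilon(2s)\ge(s/2)\,Q_X(B(x,r))\ge c_1(2s)^{1+d/\beta}.
$$

If $\mathcal B'\cap\{|g|\le t\}$ is empty, there is nothing to prove. Otherwise choose $x$ in this set so that $s$ is at least half the supremum of $|g|$ over it. The integral is at most $\varepsilon(2s)\wedge C_\alpha(2s)^{1+\alpha}$, and $z=2s$ is admitted in $\varepsilon^\circ(2t)$. ∎

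### B.2 Proof of Theorem 2 for a Smooth Source

We first show that, for every $L\le L_*$,
$$
\mathbb E\,\mathcal E_Q(\hat f_L)\lesssim z_*^{1+\alpha}+\varepsilon^\circ(4\tau_L)+\delta_Q^{1+\alpha}e^{-L}.\tag{6}
$$
The case $z_*=\delta_Q$ was handled above, so assume $z_*=z_P\wedge z_Q$.

*Rule (a).* Let $x\in\Omega\setminus\mathcal B'$ with $g(x)\ne0$. Then $h(x)$ has the sign of $g(x)$ and $|h(x)|\gtrsim|g(x)|^\gamma$. In particular, $x\in\Omega_P$. An error of $\hat f$ at $x$ requires $|\hat h(x)-h(x)|\ge|h(x)|$.

We have $n_Pb^d=\delta_P^{-2}$ and $\delta_P=z_P^\gamma$. By Lemma 1, the error probability is at most $C\exp\{-c(|g(x)|/z_P)^{2\gamma}\}$, where $C$ is enlarged to cover the case $|h(x)|<2C_{\beta_P}\delta_P$. Now (4), (5) and Lemma 3 give (6).

*Rule (b).* Let $R=z_Q^{1/\bar\beta}$. Choose a point $x_A\in A\cap\Omega$ in each cube $A$ that meets $\Omega$. The balls $B(x_A,R)$ have bounded overlap and mass $\gtrsim R^d$, so there are $O(R^{-d})$ such cubes.

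Define $f^\circ=\mathbf 1\{h(x_A)\ge0\}$ on $A$. If $f^\circ$ errs at $x\notin\mathcal B'$ with $g(x)\ne0$, then
$$
|g(x)|^\gamma\lesssim|h(x)|\le|h(x)-h(x_A)|\lesssim R^{\beta_P}=z_Q^\gamma .
$$
By Assumption 1, Lemma 3 and (5), the TAB rule $\hat f_L^\circ$ with base classifier $f^\circ$ satisfies (6).

Now condition on the first target part. Put $\mu_A=\int_Ag\,\mathbf 1\{|\hat g|<\tau_L\}dQ_X$. Let $\hat\mu_A$ be the mean of $(Y_i-1/2)\mathbf 1\{X_i\in A,|\hat g(X_i)|<\tau_L\}$ over the second part. The majority vote ensures $\hat\mu_A\{f^\circ(x_A)-\hat f(x_A)\}\le0$. Hence
$$
\mathcal E_Q(\hat f_L)-\mathcal E_Q(\hat f_L^\circ)=2\sum_A\mu_A\{f^\circ(x_A)-\hat f(x_A)\}\le2\sum_A|\hat\mu_A-\mu_A| .
$$
By Cauchy–Schwarz, the right side has expectation at most
$$
C\sum_A\{Q_X(A)/n_Q\}^{1/2}\lesssim(n_QR^d)^{-1/2}=z_Q^{1+\alpha}.
$$
This proves (6).

Finally, let $D\ge1$, let $a\ge2D(4C_2)^\kappa\vee c_1^{-1}$, and put $\psi=z_*^{1+\alpha}+\Psi(\varepsilon;a)$. Every $z$ admitted in $\varepsilon^\circ$ is admitted in $\Psi(\varepsilon;a)$. Lemma 2 therefore gives $\varepsilon^\circ(4\tau_L)\le3\psi$ when $L\le D\ell(\psi)$. Also $\delta_Q^{1+\alpha}e^{-L}\le\psi$ when $L\ge\ell(\psi)$. Thus
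$$
\mathbb E\,\mathcal E_Q(\hat f_L)\lesssim\psi\qquad\text{whenever }\ell(\psi)\le L\le D\ell(\psi)\wedge L_* .\tag{7}
$$
Take $D=2$ and $L=\lceil\ell(\psi)\rceil$. ∎

### B.3 Proof of Theorem 2 for a Rough Source

Here $z_Q\ge\delta_Q$, so we may assume $z_*=z_P$. Put $r=z_P^{1/\beta}$, so that $n_Pr^d=z_P^{-2\gamma}$.

*The corrected labels.* By Lemma 1 and a union bound, we can choose $C_3$ so that $|\tilde h-h|\le\omega$ at all points of the second source half, except with probability $O(z_P^{1+\alpha})$. For $\beta_P=0$ this inequality always holds, because $\omega>1$. At a cost of $O(z_P^{1+\alpha})$ in risk, we may therefore replace $\tilde h$ in the analysis by its pointwise projection onto $[h-\omega,h+\omega]$.

Condition on the first half. Then $|Z_i|\le1$, and the regression function of $Z_i$ is $h^\circ=h-\tilde h+[\tilde h]_{2\omega}$. It satisfies
$$
|h^\circ|\le3\omega,\qquad\operatorname{sgn}(h)\,h^\circ\ge|h|\wedge\omega .\tag{8}
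$$
To check the second inequality, suppose $h>0$, so that $\tilde h>-\omega$. If $\tilde h\le2\omega$, then $h^\circ=h$. Otherwise $h^\circ=h-\tilde h+2\omega\ge\omega$. The case $h<0$ is symmetric.

*Points with little ambiguity nearby.* Points with $|g|<2C_\beta z_P$ contribute $O(z_P^{1+\alpha})$ to the risk. Fix any other $x\in\Omega$, and put $B_x=B(x,r)\cap\Omega$ and $u_x=|g(x)|^\gamma\wedge\omega$.

On $B_x$ we have $g/g(x)\in[1/2,3/2]$. On $B_x\setminus\mathcal B$ we have $h\ne0$, so this set lies in $\Omega_P$. Using $\Omega_P\subset\Omega$, the density bounds and (8), we get
$$
\operatorname{sgn}(g(x))\int_{B(x,r)}h^\circ\,dP_X\ge cu_xr^d-C\omega\,Q_X(B_x\cap\mathcal B).
$$
Call $x$ *spoiled* if the subtracted term exceeds half of the first term.

The summands $Z_i\mathbf 1\{X_i^P\in B(x,r)\}$ are bounded by one and have second moment $O(r^d)$. If $x$ is not spoiled, Bernstein's inequality gives
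$$
\mathbb P(\hat f(x)\ne f_Q^*(x))\le e^{-cn_Pr^du_x^2}\le e^{-c(|g(x)|/z_P)^{2\gamma}}+e^{-c\omega^2/z_P^{2\gamma}} .
$$
Since $\beta_P<\gamma\beta$, the ratio $\omega/z_P^\gamma$ is at least a positive power of $n_P$. By (4), the points that are not spoiled contribute $O(z_P^{1+\alpha})$.

*Spoiled points.* Let $\mathcal S_z$ be the set of spoiled points with $z/4<|g|\le z/2$. Each $x\in\mathcal S_z$ satisfies
$$
1\lesssim(1\vee\omega z^{-\gamma})\,r^{-d}\,Q_X(B_x\cap\mathcal B).
$$
Integrating over $\mathcal S_z$ and using Fubini's theorem,
$$
Q_X(\mathcal S_z)\lesssim(1\vee\omega z^{-\gamma})\,Q_X(\mathcal B\cap\{z/8<|g|\le z\})\lesssim\varepsilon_+(z)/z .
$$
Together with Assumption 1, this shows that $\mathcal S_z$ contributes $O(\varepsilon_+(z)\wedge z^{1+\alpha})$. With $z_j=2^{-j}(4\tau_L\wedge1)$, we obtain
$$
\mathbb E\,\mathcal L_{2\tau_L}(\hat f)\lesssim z_P^{1+\alpha}+\sum_{j\ge0:\ z_j\ge4C_\beta z_P}\varepsilon_+(z_j)\wedge z_j^{1+\alpha}.
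$$
By Lemma 2 with $D=2$, each term is at most $3\bar\Psi(\varepsilon_+;C)$. There are $O(\log n_P)$ terms. If $\varepsilon_+(z)/z^\zeta$ is nondecreasing, they decrease geometrically. The result follows from (5). ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 The Construction

Let $m,k\ge1$ be integers. Split $[0,4]^d$ into $m^d$ equal cubes, and keep from each the concentric cube of half the side. Split each kept cube into $k^d$ equal cubes, and again keep the concentric cubes of half the side. Call the final cubes *cells*. Call the union of the $k^d$ cells inside one first-stage cube a *block*.

The union $\Omega(m,k)$ of all cells has volume one. Distinct cells are at least $1/(mk)$ apart, and distinct blocks are at least $1/m$ apart. We take $Q_X=P_X$ uniform on $\Omega(m,k)$.

To verify Condition 2, fix $x\in\Omega(m,k)$ and $r\le1$. If $r\le4\sqrt d/(mk)$, the cell of $x$ fills a fixed fraction of $B(x,r)$. If $4\sqrt d/(mk)<r\le8\sqrt d/m$, the ball contains $\gtrsim(rmk)^d$ cells of the block of $x$. For larger $r$, it contains $\gtrsim(rm)^d$ blocks. All these constants depend only on $d$.

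For $z$ below a sufficiently small constant, put
$$
q=\lfloor\{C_\beta/(2z)\}^{1/\beta}\rfloor,\qquad p_z=1\wedge C_\alpha z^\alpha,\qquad u=2C_\gamma z^\gamma .
$$
Then $z,u\le1/4$. Our assumption on $\alpha\beta$ gives $(q/2)^{-d}\le p_z/16$. Let $g$ be constant on cells with values in $\{0,\pm z\}$. It satisfies Condition 1 if $mk\le q$, or if it is constant on blocks and $m\le q$. It satisfies Assumption 1 if $Q_X(g\ne0)\le p_z$.

We use two facts about Kullback–Leibler divergence. First, for $0\le t\le1/4$, the divergence between Bernoulli laws with means $1/2\pm t$ is at most $24t^2$. Second,
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le J\ \text{ and }\ \mathbb P_1(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_0(E)\ge\tfrac14e^{-2J}.\tag{9}
$$
Indeed, data processing gives $J\ge\mathbb P_1(E)\log\{1/\mathbb P_0(E)\}-\log2$.

### C.2 A Source without Ambiguity

**Proposition 1.** $\mathcal R(0)\gtrsim z_*^{1+\alpha}$.

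*Proof.* Let $z=c_0z_*$, $m=\lfloor c'z^{-1/\bar\beta}\rfloor$ and $k=\lfloor q/m\rfloor$. Recall that $\bar\beta\ge\beta$ and $\beta_P/\bar\beta\le\gamma$. Choosing first $c'$ and then $c_0$ small, we get $1\le m\le q$ and $2u\le C_{\beta_P}m^{-\beta_P}$. Also $q/2\le mk\le q$, so each cell has mass $v\asymp z^{d/\beta}$, with $v\le p_z/16$.

Give each block an independent uniform sign $\sigma$. Give each cell $j$ an independent Bernoulli variable $V_j$ with mean $\pi=p_z/16$. On cell $j$, set $g=\sigma V_jz$ and $h=\sigma u$, where $\sigma$ is the sign of its block.

Then $\mathcal B$ is empty, and the pair belongs to $\Pi(0)$ on the event $G=\{v\sum_jV_j\le p_z\}$. Markov's inequality gives $\mathbb P(G^c\mid V_j=1)\le(v+\pi)/p_z\le1/8$.

Fix $j$. Condition on $V_j=1$ and on the variables of all other blocks. We bound the divergence between the laws of the data for the two signs of the block of $j$. Given the covariates, labels in different cells are independent. Put $I=n_Qvz^2$, so that $4I\le1$ when $c_0$ is small. The source sample contributes at most $24n_Pm^{-d}u^2$, and the target labels in cell $j$ contribute at most $24I$.

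Consider another cell of the same block, containing $N$ target points. Let $W_\pm=\prod_i\{1\pm2z(2Y_i-1)\}$, where the product runs over those points. Relative to fair coin flips, their labels have density $1-\pi+\pi W_\pm$. Bounding KL by $\chi^2$, this cell contributes at most
$$
2\pi^2\,\mathbb E_0(W_+-W_-)^2=4\pi^2\{(1+4z^2)^N-(1-4z^2)^N\}.
$$
Averaging over $N\sim\mathrm{Bin}(n_Q,v)$ gives at most $4\pi^2(e^{4I}-1+4I)\le48\pi^2I$. Summing over the cells of the block, the total divergence is at most
$$
C\big(n_Pz^{2\gamma+d/\bar\beta}+n_Qz^\kappa+n_Qz^{2+2\alpha+d/\bar\beta}\big)\le\tfrac12
$$
when $c_0$ is small.

By Pinsker's inequality, given $V_j=1$, any classifier errs on at least half of cell $j$ with probability at least $1/4$. Such an error costs at least $zv$. There are $1/v$ cells, so the maximal risk is at least
$$
\mathbb E[\mathbf 1_G\,\mathcal E_Q(\hat f)]\ge v^{-1}\cdot zv\cdot\pi\big(\tfrac14-\tfrac18\big)\gtrsim z^{1+\alpha}.\qquad∎
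$$

### C.3 The Cost of Ambiguity

Now take $m=q$, and let $v=q^{-d}\asymp z^{d/\beta}$ be the mass of a *block*. For $\rho\in(0,1]$, a *$\rho$-mask* consists of an integer $k$ and two finitely supported laws $\nu_\pm$ on $[-1/4,1/4]$ with the following properties.

1. The law $\nu_+$ is supported on $[u,1/4]$, and $\nu_-(\{-u\})\ge1-\rho$.
2. Every $h$ that is constant on cells, with values in the supports of $\nu_\pm$, satisfies Condition 1.
3. Fix such values outside one block, and draw the cell values in that block i.i.d. from $\nu_+$ or from $\nu_-$. The two resulting laws of $\mathcal D_P$ are within $1/8$ in total variation.

Taking $k=1$ and letting both $\nu_\pm$ be the point mass at $1/4$ always gives a $1$-mask.

**Proposition 2.** *If a $\rho$-mask exists and $\varepsilon(z)\ge8\rho vz$, then*
$$
\mathcal R(\varepsilon)\gtrsim\frac{\varepsilon(z)}\rho\wedge z^{1+\alpha}e^{-Cn_Qz^\kappa}.
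$$

*Proof.* Choose $N=\lfloor p_z/v\rfloor\ge16$ active blocks, and put
$$
M=\lfloor\varepsilon(z)/(8\rho vz)\rfloor\wedge\lfloor N/2\rfloor\ge1 .
$$
For a set $S$ of at most $M$ active blocks, let $g=-z$ on $S$, let $g=z$ on the other active blocks, and let $g=0$ elsewhere. Draw the cell values of $h$ independently, from $\nu_-$ in $S$ and from $\nu_+$ elsewhere. Let $\mathbb P_S$ be the joint law of these values and the data.

Let $G_S$ be the event that the cells in $S$ with $h\ne-u$ have total mass at most $\varepsilon(z)/z$. Only these cells can meet $\mathcal B$, so the pair lies in $\Pi(\varepsilon)$ on $G_S$. Markov's inequality gives $\mathbb P_S(G_S)\ge7/8$.

Fix a classifier with maximal risk $R$. Let $E_j$ be the event that it predicts $0$ on at least half of block $j$. Draw $(S,j)$ uniformly subject to $|S|=M-1$ and $j$ being an active block outside $S$. Write $\operatorname{av}$ for the average over this draw. Summing the losses over negative blocks, and separately over positive blocks, gives
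$$
R\ge zvM\operatorname{av}\mathbb P_{S\cup j}(E_j^c\cap G_{S\cup j}),\qquad
R\ge zv(N-M+1)\operatorname{av}\mathbb P_S(E_j\cap G_S).\tag{10}
$$
If the first average is at least $1/4$, then $R\gtrsim zvM\gtrsim\{\varepsilon(z)/\rho\}\wedge z^{1+\alpha}$, and we are done.

Otherwise, since $G_{S\cup j}\subset G_S$, we have $\operatorname{av}\mathbb P_{S\cup j}(E_j\cap G_S)\ge5/8$. Let $\mathbb P'_{S,j}$ generate the target as under $\mathbb P_{S\cup j}$ and the source as under $\mathbb P_S$. The event $E_j\cap G_S$ depends only on the data and on the cell values outside block $j$. Property 3 therefore gives $\operatorname{av}\mathbb P'_{S,j}(E_j\cap G_S)\ge1/2$.

The laws $\mathbb P'_{S,j}$ and $\mathbb P_S$ differ only in the target labels on block $j$, so their divergence is at most $24n_Qvz^2$. Applying (9) to the joint laws that include $(S,j)$, we get
$$
\operatorname{av}\mathbb P_S(E_j\cap G_S)\ge\tfrac14e^{-48n_Qvz^2}.
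$$
The second inequality in (10) now gives $R\gtrsim z^{1+\alpha}e^{-Cn_Qz^\kappa}$. ∎

**Lemma 4.** *For a rough source and $z\ge z_P$, there is a $\rho$-mask with $1/\rho\asymp1\vee\delta_P/(\Lambda^2z^\gamma)$.*

*Proof.* Put $H=c\delta_P\le1/4$, with $c$ small. Let $K=\lceil C\log n_P\rceil$ if $\beta_P>0$, and let $K=2$ if $\beta_P=0$. If $8K^2u/H>1$, the $1$-mask suffices. Otherwise put $\rho=8K^2u/H$.

*Matching moments.* Let $T_K$ be the Chebyshev polynomial of degree $K$. Let $t_0<\dots<t_K$ be the points of $[u,H]$ at which $T_K\{(H+u-2t)/(H-u)\}=\pm1$. Let $w_i$ be the value at $-u$ of the $i$th Lagrange basis polynomial for these nodes. Every polynomial $p$ of degree at most $K$ then satisfies
$$
p(-u)=\sum_iw_ip(t_i).\tag{11}
$$
In particular, $\sum_iw_i=1$. The $w_i$ alternate in sign, as do the Chebyshev values at the nodes. Using $T_K(1+x)\le\cosh(K\sqrt{2x})\le e^{K^2x}$ and $u\le H/2$, we obtain
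$$
\sum_i|w_i|=T_K\Big(1+\frac{4u}{H-u}\Big)\le e^\rho .
$$
The negative parts therefore satisfy $w:=\sum_iw_i^-\le(e^\rho-1)/2\le\rho$.

Let $\nu_+$ put mass $w_i^+/(1+w)$ at each $t_i$. Let $\nu_-$ put mass $w_i^-/(1+w)$ at each $t_i$ and mass $1/(1+w)$ at $-u$. Property 1 holds. By (11), the moments $m_i^\pm$ of these laws agree for $i\le K$.

*Smoothness.* If $\beta_P>0$, take $k=\lceil1/(mb)\rceil$. Since $z\ge z_P$ and $\beta_P<\gamma\beta$, we have $mb\lesssim1$. Hence $b\lesssim1/(mk)\le b$. Because $H=cb^{\beta_P}$, property 2 holds for small $c$. If $\beta_P=0$, it holds for every $k$ once $2H\le C_{\beta_P}$.

*Total variation.* Let $v'=(mk)^{-d}$ and $y=4n_Pv'H^2$. If $\beta_P>0$, then $y\le4c^2\le1$. If $\beta_P=0$, then $y\le1$ for large $k$.

Fix the values on all cells but one. Let $W_t$ be the likelihood ratio of $\mathcal D_P$ for the value $t$ on that cell, relative to the value $0$. Then $\mathbb E_0W_tW_{t'}=(1+4v'tt')^{n_P}$. The two mixtures over this cell therefore satisfy
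$$
\mathrm{TV}^2\le\frac14\,\mathbb E_0\Big(\int W_t\,d(\nu_+-\nu_-)(t)\Big)^2=\frac14\sum_{i>K}\binom{n_P}i(4v')^i(m_i^+-m_i^-)^2\le\frac{2y^{K+1}}{(K+1)!}.
$$
Change the $k^d$ cells of a block one at a time. By convexity and the triangle inequality, the distance in property 3 is at most
$$
k^d\{2y^{K+1}/(K+1)!\}^{1/2}.
$$
If $\beta_P>0$, then $k^d\le2^dn_P$, and this is at most $1/8$ when the constant in $K$ is large. If $\beta_P=0$, it is proportional to $k^{-d/2}$, so a large $k$ suffices. ∎

### C.4 Proof of Theorem 3

Since $\Pi(0)\subset\Pi(\varepsilon)$, Proposition 1 gives the term $z_*^{1+\alpha}$.

For a smooth source, take $z$ admitted in $\Psi(\varepsilon;c)$. If $c$ is small, then $z$ is small enough for the construction and $\varepsilon(z)\ge8vz$. Apply Proposition 2 with the $1$-mask, and take the supremum over $z$.

For a rough source, take $z$ admitted in $\Psi(\varepsilon_-;c)$. If $z<z_P$, its term in (3) is $\lesssim(z_P\wedge\delta_Q)^{1+\alpha}=z_*^{1+\alpha}$. Otherwise Lemma 4 gives a mask with $\varepsilon(z)/\rho\asymp\varepsilon_-(z)$. For small $c$ we then have $\varepsilon(z)\ge8\rho vz$, so Proposition 2 applies again. ∎

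## Appendix D: Proofs of the Remaining Results

### D.1 Proof of Corollary 1

Write $\ell=\ell(\varepsilon(\delta_Q))$, so that $n_Q\tau_*^\kappa=\ell$. Maximizing $z^{1+\alpha}e^{-n_Qz^\kappa/a}$ over $z$ gives $\bar\Psi(\varepsilon;a)\lesssim\delta_Q^{1+\alpha}$. If $n_Qz^\kappa\le2a\ell$, then $\varepsilon(z)\lesssim\varepsilon(\tau_*)$. Otherwise
$$
z^{1+\alpha}e^{-n_Qz^\kappa/a}\le e^{-\ell}z^{1+\alpha}e^{-n_Qz^\kappa/(2a)}\lesssim e^{-\ell}\delta_Q^{1+\alpha}\le\varepsilon(\tau_*).
$$
This proves the upper bound.

For the lower bound, note that when $\ell>1$,
$$
\varepsilon(\tau_*)\lesssim\ell^{\theta/\kappa}e^{-\ell}\delta_Q^{1+\alpha}\lesssim e^{-\ell/2}\delta_Q^{1+\alpha}.\tag{12}
$$
By hypothesis, $\varepsilon(\tau_*)\ge\delta_Q^{1+d/\beta}$ for large $n_Q$. So (12) implies $\ell\lesssim\log n_Q$, and hence $\tau_*\to0$.

Take $z=\{(a\wedge1)/2\}^{1/\kappa}\tau_*$. Then $\varepsilon(z)\gtrsim\varepsilon(\tau_*)$, so $z$ is admitted in (3) for large $n_Q$. Moreover,
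$$
z^{1+\alpha}e^{-n_Qz^\kappa/a}\gtrsim e^{-\ell/2}\delta_Q^{1+\alpha}\gtrsim\varepsilon(\tau_*)\wedge\delta_Q^{1+\alpha},
$$
where the last step uses (12) if $\ell>1$. The statement about $\mathcal R$ follows from Theorems 2 and 3. ∎

### D.2 Proof of Theorem 4

*Part 1.* Since $n_P\le n_Q^{D_0}$, we have $z_*\ge n_Q^{-C}$ and $L_*\lesssim\log n_Q$. By Hoeffding's inequality, we can choose $C_4$ so that all $L_*$ error rates are within $t_Q$ of their conditional means with probability at least $1-z_*^{1+\alpha}$. On this event,
$$
\mathcal E_Q(\hat f_{\rm ad})\le\mathcal E_Q(\hat f_{L_*})\wedge\Big\{\min_L\mathcal E_Q(\hat f_L)+4t_Q\Big\}.\tag{13}
$$

The condition $2\alpha\beta<d$ is equivalent to $(1+\alpha)/\kappa<1/2$. Hence $\ell(t_Q)\gtrsim\log n_Q$, and there is a constant $D\ge2$ with $L_*\le D\ell(t_Q)$. Take $a$ and $\psi$ as in (7) for this $D$.

If $\psi\ge t_Q$, use the second term of (13) and apply (7) with $L=\lceil\ell(\psi)\rceil$. If $\psi<t_Q$, then $\ell(\psi)\le L_*\le D\ell(\psi)$, so (7) applies to the first term. In both cases the risk is $O(\psi)$.

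*Part 2.* Let $z=(\zeta'\log n_Q/n_Q)^{1/\kappa}$, with $\zeta'\in(0,1]$ to be chosen small. Use the support $\Omega(q,1)$, which has $N=q^d$ blocks of mass $v=1/N$. Put $h\equiv1/4$ and $M=\lfloor p_z/v\rfloor$.

Draw a set $S$ of $M$ blocks uniformly. The choice $g=z\mathbf 1_S$ gives a pair in $\Pi(0)$, and $g=-z\mathbf 1_S$ gives a pair in $\Pi(1)$. Let $\bar{\mathbb P}_j^\pm$ be the corresponding laws of the data given $j\in S$. Let $\mathbb P_j^\pm$ be the laws when $g=\pm z$ on block $j$ and $g=0$ elsewhere.

Put $I=n_Qvz^2\le C\zeta'\log n_Q$. Let $T$ and $T'$ be independent uniform sets of $M-1$ blocks other than $j$. Then
$$
1+\chi^2(\bar{\mathbb P}_j^\pm\|\mathbb P_j^\pm)=\mathbb E(1+4z^2v|T\cap T'|)^{n_Q}\le\mathbb Ee^{4I|T\cap T'|}\le\exp(e^{4I}M^2/N).
$$
The last step uses $e^{4Is}=\sum_i\binom si(e^{4I}-1)^i$ and $\mathbb E\binom{|T\cap T'|}i\le\binom Mi(M/N)^i$.

Since $2\alpha\beta>d$, we have $M^2/N\le Cz^{2\alpha-d/\beta}\le n_Q^{-c_2}$ for large $n_Q$, with $c_2>0$ independent of $\zeta'$. For small $\zeta'$, it follows that
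$$
\mathrm{TV}(\bar{\mathbb P}_j^\pm,\mathbb P_j^\pm)\le n_Q^{-c_2/3}.\tag{14}
$$

Define $E_j$ as in Proposition 2, and average over $j$. If $\operatorname{av}\bar{\mathbb P}_j^-(E_j^c)\ge1/4$, the maximal risk over $\Pi(1)$ is at least $zvM/4\gtrsim z^{1+\alpha}$, as claimed.

Otherwise (14) gives $\operatorname{av}\mathbb P_j^-(E_j)\ge1/2$ for large $n_Q$. By (9), $\operatorname{av}\mathbb P_j^+(E_j)\ge e^{-48I}/4$. Using (14) again, the maximal risk over $\Pi(0)$ is at least
$$
zvM\big(\tfrac14n_Q^{-48C\zeta'}-n_Q^{-c_2/3}\big).
$$
For small $\zeta'$ and large $n_Q$, this exceeds $\delta_Q^{1+\alpha}n_Q^{-\zeta}$, contrary to the hypothesis. ∎
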